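\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{A uniformly convergent averaging technique for the one-dimensional nonlinear tempered fractional diffusion equation with measurable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonlinear tempered fractional diffusion equation of order $\alpha\in(1,2)$ is considered on an interval. Its two coefficients are time-independent, nonnegative and merely measurable, and their sum lies between two positive constants. Firstly, an explicit rule for averaging the coefficients is constructed. It changes only the diagonal factors of the shifted Gr\"unwald scheme, and it reduces to the harmonic mean when the coefficients are proportional. Secondly, the nonlinear and linearized implicit Euler schemes with these averages are proved to have maximum norm error $\mathcal{O}(\tau+h^{\alpha-1})$, uniformly over all such coefficients. Here the source is Lipschitz, the zero extension of the initial value is $C^2$, and the exact solution is the limit of the solutions for smoothed coefficients, which is shown to exist. The exponent $\alpha-1$ is attained already for a constant pair of coefficients. Point values, arithmetic means and harmonic means do not give uniform convergence at all. Finally, under the same assumptions, the estimate yields an explicit periodic homogenization formula with error $\mathcal{O}(\varepsilon^{\alpha-1})$.
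\end{abstract}

\begin{keyword}
Tempered fractional diffusion equation\sep Measurable coefficients\sep Shifted Gr\"unwald scheme\sep Uniform convergence\sep Helson--Szeg\H{o} weight\sep Homogenization
\MSC[2020] 65M06\sep 65M15\sep 35R11\sep 35B27
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec1}

This paper concerns difference schemes for the nonlinear tempered fractional diffusion equation
\begin{equation}
\begin{cases}
\partial_t u=\cL u+f(u,x,t),\quad \cL=d_+(x)\bD_++d_-(x)\bD_-, & (x,t)\in(0,1)\times(0,T],\\
u(x,t)=0, & x\notin(0,1),\\
u(x,0)=u_0(x), & 0\le x\le1,
\end{cases}
\label{eq:pde}
\end{equation}
where $\alpha\in(1,2)$, $\lambda\ge0$, and the left and right tempered derivatives are \cite{BM,SMC}
\begin{equation}
\bD_\pm u(x)=\frac{1}{\Gamma(-\alpha)}\int_0^\infty\big[u(x\mp y)-u(x)\pm yu'(x)\big]\frac{e^{-\lambda y}}{y^{1+\alpha}}\,dy .
\label{eq:D}
\end{equation}
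Their symbols are $(\lambda\pm i\xi)^\alpha-\lambda^\alpha\mp i\alpha\lambda^{\alpha-1}\xi$, so $\lambda=0$ gives the two-sided Riemann--Liouville equation. Any bounded interval is reduced to $(0,1)$ by scaling. For fixed $0<d_0\le d_1$, let $\mathcal{C}$ be the class of all measurable pairs with
\begin{equation}
d_\pm(x)\ge0,\qquad d_0\le d_+(x)+d_-(x)\le d_1 .
\label{eq:class}
\end{equation}
The data are assumed to satisfy
\begin{equation}
\begin{gathered}
u_0\in C^2(\mathbb{R}),\qquad u_0=0\ \text{outside}\ (0,1),\\
|f(r,x,t)-f(r',x',t')|\le L\big(|r-r'|+|x-x'|^{\alpha-1}+|t-t'|\big).
\end{gathered}
\label{eq:data}
\end{equation}

Equations of this type model transport in heterogeneous media \cite{SMC}, where the coefficients may jump or oscillate below the mesh scale. Meerschaert and Tadjeran \cite{MT} introduced the shifted Gr\"unwald scheme for the two-sided equation. Baeumer and Meerschaert \cite{BM} and Li and Deng \cite{LD} developed tempered versions. Zhao, Zhu, Gu, Zhao and Jian \cite{Z}, whose paper is the starting point of this one, applied two implicit schemes to \eqref{eq:pde} with continuous and discontinuous coefficients. They solved the all-at-once system by Newton's method, started from a coarse mesh. Further preconditioners for variable coefficients are studied in \cite{LN,KS}.

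Much less is known about the accuracy of these schemes when the coefficients are rough. The first-order estimate of \cite{Z} assumes a smooth solution, and so do the second-order estimates of \cite{VL,LLNSV}. This assumption can fail even for constant coefficients, because of the boundary singularity $x^{\alpha-1}$ \cite{JLLZ}. Error bounds for monotone schemes such as \cite{JKL} allow nonsmooth solutions, but use Lipschitz coefficients.

For second-order equations in one dimension there is a classical remedy. Tikhonov and Samarskii \cite{TS} replaced point values by harmonic means; see also \cite{PXL}. Babu\v{s}ka and Osborn \cite{BO} proved error bounds for related methods that are uniform over measurable coefficients. To our knowledge, no fractional counterpart with two independent coefficients is known. The difficulty is that the ratio $d_+/d_-$ affects the solution nonlocally. Chen, Chen, Kumagai and Wang \cite{CCKW} showed, for continuous periodic coefficients, that nonsymmetric jump operators homogenize by averaging against an invariant measure, which is defined there implicitly.

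In this work an explicit averaging rule for \eqref{eq:pde} is given. Under \eqref{eq:class}--\eqref{eq:data}, the two schemes of \cite{Z} with this rule satisfy
\[
\max_{i,j}|u_i^j-u(x_i,t_j)|\le C(\tau+h^{\alpha-1})
\]
on all sufficiently fine meshes, with one constant and one mesh threshold for the whole class $\mathcal{C}$ (Theorem \ref{th:main}). The mesh need not resolve the coefficients. The usual scheme has exactly this order in $h$ for the constant pair $(1,0)$ with $\lambda=0$, so roughness causes no loss in the worst-case order.

The proof starts from the fact that, for $\lambda=0$, a weighted multiple of $\cL u$ is the real part of a product of two analytic functions. This is the reduction of generalized Abel equations to a Riemann boundary value problem, due to Carleman and Sakalyuk \cite[\S30]{SKM}. The weight belongs to the class of Helson and Szeg\H{o} \cite{HS}. Multiplying a nondivergence operator by its invariant density is a device of homogenization theory \cite{AL}, and writing the truncation error as a difference goes back to \cite{TS}. The passage from elliptic to parabolic estimates follows \cite{Th}. The new ingredient is a staggered, band-limited average which preserves both the invariant density and the analytic product structure on the grid.

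Section \ref{sec2} defines the averages and states the main theorem. Section \ref{sec3} treats the truncation error and the stability estimates. Convergence and its consequences are proved in Section \ref{sec4}. Section \ref{sec5} contains two exactly solvable examples, and Section \ref{sec6} closes the paper.

\section{Two implicit schemes with averaged coefficients}
\label{sec2}

\subsection{Two implicit schemes}

Let $h=1/N$, $x_i=ih$ $(i\in\mathbb{Z})$, $I_i=(x_i-h/2,x_i+h/2)$, $\tau=T/M$ and $t_j=j\tau$. Put
\[
\tilde g_k=(-1)^k\binom{\alpha}{k},\qquad g_k=\tilde g_ke^{-(k-1)h\lambda}\ (k\ne1),\qquad g_1=\tilde g_1-e^{h\lambda}(1-e^{-h\lambda})^\alpha,
\]
so that $\sum_kg_k=0$. With $\delta_xv(x)=(v(x)-v(x-h))/h$, define
\begin{equation}
\begin{gathered}
\bD^h_\pm v(x)=h^{-\alpha}\sum_{k\ge0}g_k\,v(x\mp(k-1)h)\mp\alpha\lambda^{\alpha-1}\delta_xv(x),\\
(\cL_hv)_i=d_{+,i}\bD_+^hv(x_i)+d_{-,i}\bD_-^hv(x_i).
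\end{gathered}
\label{eq:Lh}
\end{equation}
Let $L_h$ be the submatrix of $\cL_h$ with indices $1,\dots,N-1$. Starting from $u_i^0=u_0(x_i)$, the nonlinear and the linearized implicit Euler schemes of \cite{Z} read
\begin{align}
u_i^j-\tau(L_h\bm{u}^j)_i&=u_i^{j-1}+\tau f(u_i^j,x_i,t_j),\label{eq:NL}\\
u_i^j-\tau(L_h\bm{u}^j)_i&=u_i^{j-1}+\tau f(u_i^{j-1},x_i,t_{j-1}).\label{eq:LI}
\end{align}
In \cite{Z} one has $d_{\pm,i}=d_\pm(x_i)$. Only this choice is changed below, so the Toeplitz-like structure of the all-at-once system is kept.

\subsection{The averaged coefficients}

Extend $d_\pm$ with period $1$, and set
\begin{equation}
s=1-\frac\alpha2,\qquad\gamma=\pi s\in\Big(0,\frac\pi2\Big),\qquad
\mathsf{c}=d_+e^{-i\gamma}+d_-e^{i\gamma}=|\mathsf{c}|e^{i\theta},\qquad|\theta|\le\gamma .
\label{eq:theta}
\end{equation}
Let $\tilde\theta=-i\sum_n\operatorname{sgn}(n)\hat\theta_ne^{2\pi inx}$ be the conjugate function of $\theta$. Define
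\begin{equation}
m=\frac{e^{-\tilde\theta}}{|\mathsf{c}|},\qquad\Phi=m\mathsf{c}=\exp\big(i(\theta+i\tilde\theta)\big).
\label{eq:m}
\end{equation}
The function $\Phi$ extends analytically to the upper half-plane, with $|\arg\Phi|\le\gamma$.

Fix a smooth convex function $\kappa$ on $[0,\infty)$ with $\kappa(t)=e^{-t}$ for $t\le1$ and $\kappa(t)=0$ for $t\ge3$. It exists because the tangent to $e^{-t}$ at $t=1$ vanishes at $t=2$. The function $K$ with Fourier transform $\kappa(|\xi|)$ satisfies
\begin{equation}
K(x)=\frac1\pi\int_0^3\kappa''(t)\frac{1-\cos tx}{x^2}\,dt\asymp\frac1{1+x^2}.
\label{eq:K}
\end{equation}
For any kernel $k$ write $k_h(x)=h^{-1}k(x/h)$. The averaged coefficients are
\begin{equation}
d_{\pm,i}=\frac{\mu_\pm(x_i\pm sh)}{m_i},\qquad\text{where}\quad\mu_\pm=K_h*(md_\pm),\qquad m_i=\frac1h\int_{I_i}m\,dx .
\label{eq:avg}
\end{equation}
The functions $\mu_\pm$ are trigonometric polynomials of degree less than $N/2$. If $d_+$ and $d_-$ are proportional, then $md_\pm$ are constant and \eqref{eq:avg} is the harmonic mean over $I_i$. In particular, constant coefficients are not changed.

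For smooth periodic coefficients, \eqref{eq:pde} has a unique mild solution; see Section \ref{sec4.2}. The main result is the following.

\begin{theorem}
\label{th:main}
Suppose that $(d_+,d_-)\in\mathcal{C}$ and that \eqref{eq:data} holds.
\begin{itemize}
\item[(i)] If smooth periodic pairs in $\mathcal{C}$ converge in measure to $(d_+,d_-)$, then their solutions converge uniformly. The limit $u$ does not depend on the sequence and satisfies \eqref{eq:pde} almost everywhere. It is called the solution of \eqref{eq:pde}.
\item[(ii)] If $h\le h_0$ and $\tau L\le1/2$, then both \eqref{eq:NL} and \eqref{eq:LI}, with the coefficients \eqref{eq:avg}, satisfy
\[
\max_{0\le j\le M}\ \max_{1\le i\le N-1}|u_i^j-u(x_i,t_j)|\le C(\tau+h^{\alpha-1}).
\]
\end{itemize}
Here $h_0>0$ depends only on $\alpha,\lambda,d_0,d_1,\kappa$. The constant $C$ depends only on these and on $T$, $L$, $\|u_0\|_{C^2}$ and $|f(0,0,0)|$.
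\end{theorem}

\section{Truncation error and stabilities}
\label{sec3}

Until the last step of the proof of Theorem \ref{th:main}, the pair $(d_+,d_-)\in\mathcal{C}$ is smooth and periodic, and $h\le h_0$ is small. The constants $c,C>0$, and those implied by $\asymp$, depend only on the quantities listed in the theorem. They never depend on derivatives of $d_\pm$.

A superscript $0$ marks an operator with $\lambda=0$. The Fourier multiplier with symbol $a$ is $a(D)$, the Poisson kernel is $P_t$, and the Hardy--Littlewood maximal operator is $\mathcal{M}$. For functions on $\mathbb{R}$ and on the infinite grid, put
\[
\|\varphi\|^2=\int_{\mathbb{R}}|\varphi|^2m\,dx,\qquad\|\psi\|^2=h\sum_{i\in\mathbb{Z}}m_i|\psi_i|^2,\qquad(\Pi_h\varphi)_i=\frac{1}{hm_i}\int_{I_i}\varphi\,m\,dx .
\]
Also let $m(I)=\int_Im$, $\rho(x)=\operatorname{dist}(x,\{0,1\})$ and $(\dv E)_i=(m_{i+1}E_{i+1}-m_iE_i)/m_i$.

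\subsection{Properties of the weight}

\begin{lemma}[\cite{Mu,KW}]
\label{lem:A2}
Let $w>0$ satisfy $\int_Iw\int_Iw^{-1}\le A|I|^2$ for all intervals $I$. Then $\mathcal{M}$ is bounded on $L^2(\mathbb{R},w\,dx)$, and so is every $a(D)$ with $|a(\xi)|+|\xi a'(\xi)|\le1$ for $\xi\ne0$. The bounds depend only on $A$.
\end{lemma}

\begin{lemma}
\label{lem:m}
Fix $p_0\in(1,\pi/(2\gamma))$. The weight \eqref{eq:m} has the following properties.
\begin{itemize}
\item[(i)] $P_t*m(x)\asymp m(I)/|I|\asymp1/(P_t*m^{-1})(x)$ for $I=(x-t,x+t)$. In particular, Lemma \ref{lem:A2} applies to $m^{\pm1}$.
\item[(ii)] $m(I')\le C(|I'|/|I|)^{3-\alpha}m(I)$ for intervals $I\subset I'$.
\item[(iii)] $\int_0^1m^{\pm p_0}\,dx\le C$.
\item[(iv)] $\bD_-^0(md_+)+\bD_+^0(md_-)=0$.
\end{itemize}
\end{lemma}
\textbf{Proof.}
We have $m^{\pm1}\asymp\re\Phi^{\pm1}$ on $\mathbb{R}$, and $\re\Phi^{\pm1}\asymp|\Phi|^{\pm1}$ in the half-plane. Hence $P_t*m^{\pm1}(x)\asymp|\Phi(x+it)|^{\pm1}$. Means over $I$ are dominated by Poisson means, and $|I|^2\le\int_Im\int_Im^{-1}$. This gives (i).

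The function $\Phi^{\pi/(2\gamma)}$ has nonnegative real part. By the Schwarz--Pick lemma,
\[
|\Phi'/\Phi|(x+it)\le\frac{2\gamma}{\pi t}=\frac{2-\alpha}{t}.
\]
Integration in $t$ and (i) give (ii). Part (iii) follows from $\cos(p_0\gamma)\int_0^1|\Phi|^{\pm p_0}\le\re\int_0^1\Phi^{\pm p_0}=\cos(p_0\hat\theta_0)$.

For $\xi>0$ we have $(\pm i\xi)^\alpha=-\xi^\alpha e^{\mp i\gamma}$. Thus the Fourier coefficient of the left side of (iv) with index $-n\le0$ is $-(2\pi n)^\alpha\hat\Phi_{-n}=0$. The left side is real, so it vanishes. \hfill$\Box$

\medskip
By \eqref{eq:K} and Lemma \ref{lem:m},
\begin{equation}
d_{\pm,i}\ge0,\qquad d_{+,i}+d_{-,i}\asymp1,\qquad K_h*m\asymp m_i\ \text{on}\ I_i,\qquad m_j\le C(1+|i-j|)^2m_i .
\label{eq:mi}
\end{equation}
Near the endpoints, sizes are measured by
\[
\omega(R)=R^{-1}m\big((-R,R)\big)^{1/2},\qquad0<R\le1 .
\]
By periodicity the same function serves at $x=1$. We have $\omega(1)\asymp1$. For $R\le R'\le1$, part (ii) and a dyadic summation give
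\begin{equation}
\frac{R}{R'}\,\omega(R)\le\omega(R')\le C\Big(\frac{R}{R'}\Big)^{(\alpha-1)/2}\omega(R),\qquad\|(R+\rho)^{-1}\|\le C\omega(R).
\label{eq:omega}
\end{equation}

For real $\varphi\in H^\alpha(\mathbb{R})$, define $F$ by $\hat F(\xi)=2\xi^\alpha\hat\varphi(\xi)1_{\xi>0}$. Then $\re F=|D|^\alpha\varphi$, and
\begin{equation}
\bD^0_\pm\varphi=-\re(e^{\mp i\gamma}F),\qquad m\cL^0\varphi=-\re(\Phi F).
\label{eq:product}
\end{equation}
The spectrum of $\Phi F$ lies in $[0,\infty)$, so its imaginary part is the Hilbert transform of its real part. Lemma \ref{lem:A2} with $w=1/m$ therefore gives the first of the inequalities
\begin{equation}
\||D|^\alpha\varphi\|\le C\|\cL^0\varphi\|,\qquad\|\varphi'\|\le C\big(\ell^{\alpha-1}\||D|^\alpha\varphi\|+\ell^{-1}\|\varphi\|\big)\quad(\ell>0).
\label{eq:apriori}
\end{equation}
The second follows from the same lemma with the symbol $\ell\xi/(1+|\ell\xi|^\alpha)$.

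Put $B_\pm=\bD_\pm-\bD_\pm^0$ and $B^h_\pm=\bD^h_\pm-\bD_\pm^{h,0}$. The quantities $\int_0^\infty(1-e^{-\lambda y})y^{-\alpha}dy$ and $h^{1-\alpha}\sum_k|k-1||g_k-\tilde g_k|$ are bounded. Hence $|B_\pm\varphi|\le C\mathcal{M}\varphi'$ and $|B_\pm^h\psi|\le C\mathcal{M}(\delta_x\psi)$, where grid functions are read as step functions. Thus
\begin{equation}
\|B_\pm\varphi\|\le C\|\varphi'\|,\qquad\|B_\pm^h\psi\|\le C\|\delta_x\psi\| .
\label{eq:B}
\end{equation}

\subsection{The truncation error}

Let $p_h(z)=h^{-\alpha}e^{hz}(1-e^{-hz})^\alpha$. The symbol of $\bD_\pm^h$ is
\[
p_h(\lambda\pm i\xi)-p_h(\lambda)\mp\alpha\lambda^{\alpha-1}(1-e^{-ih\xi})/h .
\]
Write $\mathsf{e}(\vartheta)=\sin(\vartheta/2)/(\vartheta/2)$. For $|h\xi|<2\pi$ we have $p_h(i\xi)=(i\xi)^\alpha e^{ish\xi}\mathsf{e}(h\xi)^\alpha$. Consequently, if $v$ has spectrum in $|h\xi|\le3$, then
\begin{equation}
\bD_\pm^{h,0}v(x)=\big(\mathsf{e}(hD)^\alpha\bD_\pm^0v\big)(x\pm sh).
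\label{eq:shift}
\end{equation}
This identity is the reason for the staggered points in \eqref{eq:avg}.

Let $\mathcal{S}$ be the set of symbols with $|\xi^ka^{(k)}(\xi)|\le1+|\xi|^\alpha$ for $0\le k\le3$ and $\xi\ne0$. Put $[Q]_j=(\Pi_h|Q|^2)_j^{1/2}$. A grid function $E$ is said to be \emph{controlled by} $\varphi$ if
\begin{equation}
|E_i|\le C\sum_a\sum_{j\in\mathbb{Z}}(1+|i-j|)^{-4}[a(D)\varphi]_j,
\label{eq:control}
\end{equation}
where $a$ runs over at most $C$ symbols in $\mathcal{S}$. By \eqref{eq:mi} and Lemma \ref{lem:A2}, this implies $\|E\|\le C(\|\varphi\|+\||D|^\alpha\varphi\|)$.

\begin{lemma}
\label{lem:cons}
Let $\varphi\in H^\alpha(\mathbb{R})$ be real, $V(\vartheta)=\kappa(|\vartheta|)\mathsf{e}(\vartheta)^{-\alpha}$ and $v=V(hD)\varphi$. Then, on the infinite grid,
\[
\cL_hv=\Pi_h\cL\varphi+\dv E+h^{\alpha-1}r,
\]
where $E$ and $r$ are controlled by $\varphi$. If $\lambda=0$, then $r=0$.
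\end{lemma}
\textbf{Proof.}
Let $\Delta Y(x)=Y(x+h)-Y(x)$, and let $\langle Y\rangle(x)$ be the mean of $Y$ over $(x-h/2,x+h/2)$. For each $b\in C_c^\infty(-2\pi,2\pi)$ there is a bounded, rapidly decreasing kernel $k$ with
\begin{equation}
b(hD)Y=b(0)\langle Y\rangle+\Delta(k_h*Y).
\label{eq:fact}
\end{equation}
Indeed, let $k_0$ be the Schwartz function with transform $b/\mathsf{e}$, and let $k_1$ be the primitive of $k_0-b(0)\delta_0$ that vanishes at infinity. Then $k(x)=k_1(x-1/2)$ works.

By Lemma \ref{lem:m}(i), the means of $|Q|$ and of $m|Q|/m_j$ over $I_j$ are at most $C[Q]_j$. Together with \eqref{eq:mi}, this gives the following criterion. If $a\in\mathcal{S}$ and $|Y|\le C(m+m_j)|a(D)\varphi|$ on every $I_j$, then $(k_h*Y)(x_i)/m_i$ is controlled by $\varphi$.

\emph{The untempered part.} Put $Y_\pm=\mu_\pm\cdot(K_h*\bD^0_\pm\varphi)$. By \eqref{eq:shift} and \eqref{eq:product},
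\[
m_i(\cL_h^0v)_i=Y_+(x_i+sh)+Y_-(x_i-sh),\qquad Y_++Y_-=-\re\big[(K_h*\Phi)(K_h*F)\big].
\]
We make three replacements.
\begin{itemize}
\item[1.] Replace $Y_\pm(x\pm sh)$ by $Y_\pm(x)$. The spectrum of $Y_\pm$ lies in $|h\xi|\le6<2\pi$. So \eqref{eq:fact} applies with $b=e^{\pm is\vartheta}-1$ on $[-6,6]$.
\item[2.] Replace $(K_h*\Phi)(K_h*F)$ by $K_h*(\Phi F)$. Both $\Phi$ and $F$ have nonnegative spectrum, and $\kappa(t)\kappa(t')=\kappa(t+t')$ for $t,t'\ge0$ with $t+t'\le1$. Hence the difference has spectrum in $1\le h\xi\le6$. Apply \eqref{eq:fact} with $b=1$ on $[1,6]$ and $b(0)=0$.
\item[3.] Replace $K_h*(\Phi F)$ by $\langle\Phi F\rangle$. Here $K_h*(\Phi F)=b(hD)(\Phi F)$, where $b\in C_c^\infty(-2\pi,2\pi)$ equals $\kappa$ on $[0,2\pi)$.
\end{itemize}
Each replacement costs terms $\Delta(k_h*Y)$, where $Y$ is one of $Y_\pm$, $(K_h*\Phi)(K_h*F)$ and $\Phi F$. All of these meet the criterion. Finally, $-\re\langle\Phi F\rangle(x_i)=m_i(\Pi_h\cL^0\varphi)_i$. This proves the lemma for $\lambda=0$.

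\emph{The tempered part.} Fix a sign and put $Q=B_\pm^hv$. The function $md_\pm$ is the real part of a constant multiple of $\Phi$. So \eqref{eq:fact}, with $b=\kappa(\vartheta)e^{\pm is\vartheta}$ for $\vartheta\ge0$, gives
\[
m_id_{\pm,i}=\langle md_\pm\rangle(x_i)+J_{i+1}-J_i,\qquad|J_i|\le Cm_i .
\]
It follows that
\begin{equation}
\begin{split}
m_i\big[d_{\pm,i}Q(x_i)-\Pi_h(d_\pm B_\pm\varphi)_i\big]
={}&\big[J_{i+1}Q(x_i)-J_iQ(x_{i-1})\big]-J_i\big[Q(x_i)-Q(x_{i-1})\big]\\
&+\frac1h\int_{I_i}md_\pm\big[Q(x_i)-B_\pm\varphi\big]\,dx .
\end{split}
\label{eq:temp}
\end{equation}
The last two terms are at most $Cm_i\big(\int_{x_i-h}^{x_i+h}|Q'|+[Q-B_\pm\varphi]_i\big)$.

Let $\beta$ and $\beta_h$ be the symbols of $B_\pm$ and $B_\pm^h$. Then $|\xi^k\beta^{(k)}|\le C(1+|\xi|)$ for $k\le3$. The function $\Xi(z)=p_h(z)-z^\alpha$ is $hz^{1+\alpha}$ times a fixed analytic function of $hz$. Hence
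\begin{equation}
|\Xi^{(k)}(z)|\le Ch|z|^{1+\alpha-k}\qquad(\re z\ge0,\ 0<|hz|\le4,\ k\le4).
\label{eq:Xi}
\end{equation}
Moreover,
\[
\beta_h-\beta=\int_0^\lambda\Xi'(t\pm i\xi)\,dt-\Xi(\lambda)\pm\alpha\lambda^{\alpha-1}\Big(i\xi-\frac{1-e^{-ih\xi}}{h}\Big).
\]
Thus $|\xi^k(\beta_h-\beta)^{(k)}|\le Ch(1+\xi^2)$ for $|h\xi|\le3$ and $k\le3$. Since $\min(1,h|\xi|)\le(h|\xi|)^{\alpha-1}$, each of the functions
\[
Q,\qquad h^{2-\alpha}Q',\qquad h^{1-\alpha}(Q-B_\pm\varphi)
\]
has the form $Ca(D)\varphi$ with $a\in\mathcal{S}$. Also $Q=k_h*Q$ for a Schwartz kernel $k$, so the nodal values of $Q$ are controlled by $\varphi$. Therefore the first bracket on the right of \eqref{eq:temp} contributes to $\dv E$, and the other two terms contribute to $h^{\alpha-1}r$. \hfill$\Box$

\subsection{The stabilities}

The first estimate is on the infinite grid.

\begin{lemma}
\label{lem:line}
Let $\sigma\ge1$ and $\ell=\sigma^{-1/\alpha}$. All grid functions below are in $\ell^2(\mathbb{Z})$.
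\begin{itemize}
\item[(i)] The equation $(\sigma-\cL_h^0)\psi=y+\dv E$ has a unique solution, and
\[
\sigma\|\psi\|^2+h^{2-\alpha}\|\delta_x\psi\|^2\le C\big(\sigma^{-1}\|y\|^2+h^\alpha\|E\|^2\big).
\]
\item[(ii)] There is $\sigma_0\ge1$ such that, for $\sigma\ge\sigma_0$, the equation $(\sigma-\cL_h)\psi=y$ has a unique solution, and
\[
\|\delta_x\psi\|+\ell^{-1}\|\psi\|\le C\ell^{\alpha-1}\|y\| .
\]
\end{itemize}
\end{lemma}
\textbf{Proof.}
(i) The transpose of $\bD^{h,0}_\pm$ is $\bD_\mp^{h,0}$. By \eqref{eq:shift} and Lemma \ref{lem:m}(iv), the transpose of $\cL^0_h$ maps the sequence $(m_i)$ to
\[
\bD_-^{h,0}\big[\mu_+(\cdot+sh)\big]+\bD_+^{h,0}\big[\mu_-(\cdot-sh)\big]=\mathsf{e}(hD)^\alpha\big(\bD^0_-\mu_++\bD^0_+\mu_-\big)=0 .
\]
Thus $\sum_im_i(\cL_h^0\psi^2)_i=0$. Let $q^0_{i,j}\ge0$ be the entry of $\cL_h^0$ in position $(i,i+j)$, $j\ne0$. Since $q^0_{i,-1}=h^{-\alpha}(\tilde g_2d_{+,i}+d_{-,i})\ge ch^{-\alpha}$, we get for real $\psi$
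\[
-h\sum_im_i\psi_i(\cL_h^0\psi)_i=\frac h2\sum_{i,j}m_iq^0_{i,j}(\psi_{i+j}-\psi_i)^2\ge ch^{2-\alpha}\|\delta_x\psi\|^2 .
\]
Summation by parts gives $|h\sum_im_i\psi_i(\dv E)_i|\le h\|E\|\|\delta_x\psi\|$. The Lax--Milgram lemma and Young's inequality prove (i).

(ii) First let $\lambda=0$. The bound for $\|\psi\|$ follows from (i), and so does the bound for $\|\delta_x\psi\|$ if $\ell\le h$. Suppose $h<\ell$.

Lemma \ref{lem:m}(iv) and $\cL^0(\varphi^2)\ge2\varphi\cL^0\varphi$ give $\int m\varphi\,\cL^0\varphi\le0$. With \eqref{eq:apriori}, this yields
\[
\sigma\|\varphi\|+\||D|^\alpha\varphi\|+\ell^{1-\alpha}\|\varphi'\|\le C\|(\sigma-\cL^0)\varphi\| .
\]
The coefficients are smooth, so $\sigma-\cL^0:H^\alpha(\mathbb{R})\to L^2(\mathbb{R})$ is invertible for large $\sigma$ by G{\aa}rding's inequality. By the method of continuity it is invertible for all $\sigma\ge1$.

Let $(\sigma-\cL^0)\varphi=y_i$ on each $I_i$, and take $v$ and $E$ from Lemma \ref{lem:cons}. Then
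\[
(\sigma-\cL_h^0)(v-\psi)=\sigma(v-\Pi_h\varphi)-\dv E,\qquad\|E\|\le C\|y\| .
\]
Apply Lemma \ref{lem:A2} to the symbols $V(h\xi)$ and $(V(h\xi)-1)/(h\xi)$, and use $|v(x_i)-(\Pi_hv)_i|\le\int_{I_i}|v'|$. This gives
\[
\|\delta_xv\|+h^{-1}\|v-\Pi_h\varphi\|\le C\|\varphi'\|\le C\ell^{\alpha-1}\|y\| .
\]
By (i),
\[
h^{2-\alpha}\|\delta_x(v-\psi)\|^2\le C(h^2\ell^{\alpha-2}+h^\alpha)\|y\|^2\le Ch^\alpha\|y\|^2 .
\]
Hence $\|\delta_x\psi\|\le C\ell^{\alpha-1}\|y\|$.

For $\lambda>0$, \eqref{eq:B} now shows that $(\cL_h-\cL_h^0)(\sigma-\cL_h^0)^{-1}$ has norm at most $C\ell^{\alpha-1}$. Choose $\sigma_0$ so that this is at most $1/2$, and sum the Neumann series. \hfill$\Box$

\medskip
From now on $\sigma_0$ is fixed, $\Lambda_h=\sigma_0-L_h$ and $S_h=\Lambda_h^{-1}$. Write $(\cL_h\psi)_i=\sum_{j\ne0}q_{i,j}(\psi_{i+j}-\psi_i)$. Since $\tilde g_k\asymp k^{-1-\alpha}$ for $k\ge2$, we have for small $h$
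\begin{equation}
\begin{gathered}
0\le q_{i,j}\le Ch^{-\alpha}|j|^{-1-\alpha},\qquad\Big|\sum_jq_{i,j}\,jh\Big|\le Ch,\\
q_{i,\mp j}\ge c\,d_{\pm,i}h^{-\alpha}j^{-1-\alpha}\quad(1\le j\le5/h).
\end{gathered}
\label{eq:rates}
\end{equation}
The second bound follows from \eqref{eq:Xi}, because the sum equals $(d_{+,i}-d_{-,i})\Xi'(\lambda)$. So $\cL_h$ satisfies the maximum principle and generates a Markov chain $X_t$ on the grid. The matrix $L_h$ generates this chain killed on leaving $(0,1)$.

\begin{lemma}
\label{lem:exit}
Let $h\le R\le2$, and let $\zeta^\pm$ be the first time at which $\pm(X_t-X_0)\ge R$. There is $c_1>0$ such that, for every starting node,
\[
\mathbb{E}\exp(-c_1R^{-\alpha}\zeta^\pm)\ge c,\qquad\mathbb{P}(\zeta^+\wedge\zeta^-\le t)\le CtR^{-\alpha}.
\]
\end{lemma}
\textbf{Proof.}
Put the origin at $X_0-R$, and let $\psi(x)=\min(e^{-x/R},e^{n})$ with $n\ge1$. For $x>0$, consider $\psi(x+y)-\psi(x)+y\psi(x)/R$. It is nonnegative for $y\ge-nR$, at least $c\psi(x)y^2/R^2$ for $|y|\le R$, and at least $-\psi(x)|y|/R$ for $y<-nR$. By \eqref{eq:rates},
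\[
\cL_h\psi\ge\big(cR^{-\alpha}-Cn^{1-\alpha}R^{-\alpha}-Ch/R\big)\psi\ge c_1R^{-\alpha}\psi\qquad\text{for}\ x>0,
\]
if $n$ is a large constant and $h_0$ is small. Optional stopping gives $\mathbb{E}\exp(-c_1R^{-\alpha}\zeta^-)\ge e^{-n-1}$. The case of $\zeta^+$ is symmetric.

For the second bound, take a smooth $\psi\ge0$ with $\psi(0)=0$ and $\psi=1$ outside $(-1,1)$. By \eqref{eq:rates}, $|\cL_h\psi((\cdot-X_0)/R)|\le CR^{-\alpha}$. Dynkin's formula completes the proof. \hfill$\Box$

\begin{theorem}
\label{th:local}
Let $h\le R\le1$, and suppose that $E$ and $y$ vanish at the nodes with $\rho+h>R$. With $\epsilon_0=s(\alpha-1)/2$,
\[
\|S_h(\dv E+y)\|_\infty\le\frac{C}{\omega(R)}\Big\{h^{\alpha-1}\big[(h/R)^{\epsilon_0}+R^{\alpha-1}\big]\|E\|+R^{\alpha-1}\|y\|\Big\}.
\]
\end{theorem}
\textbf{Proof.}
The function $G=\dv E+y$ is supported in $\{\rho\le R\}$. Put $e=S_hG$, $\sigma'=c_1R^{-\alpha}$ and $\sigma=\sigma_0+\sigma'\asymp R^{-\alpha}$. Then
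\[
e=(\sigma-L_h)^{-1}G+\sigma'(\sigma-L_h)^{-1}e .
\]
By the maximum principle, $|e|$ attains its maximum at a node with $\rho\le R$. Let $\zeta$ be the killing time from this node. There
\[
\sigma'(\sigma-L_h)^{-1}1\le1-\mathbb{E}\exp(-\sigma'\zeta)\le1-c
\]
by Lemma \ref{lem:exit}. Hence $\|e\|_\infty\le C\|(\sigma-L_h)^{-1}G\|_\infty$.

Let $\psi=(\sigma-\cL_h)^{-1}G$ on the infinite grid. The maximum principle gives $\|(\sigma-L_h)^{-1}G\|_\infty\le2\|\psi\|_\infty$, and $|\psi|$ attains its maximum in $\{\rho\le R\}$. Split
\[
\psi=\psi^0+\psi^1,\qquad(\sigma-\cL_h^0)\psi^0=\dv E,\qquad(\sigma-\cL_h)\psi^1=y+(\cL_h-\cL_h^0)\psi^0 .
\]
Lemma \ref{lem:line} and \eqref{eq:B} give
\begin{gather*}
\|\delta_x\psi^0\|\le Ch^{\alpha-1}\|E\|,\qquad\|\psi^0\|\le C(hR)^{\alpha/2}\|E\|,\\
\|\delta_x\psi^1\|+R^{-1}\|\psi^1\|\le CR^{\alpha-1}\big(\|y\|+h^{\alpha-1}\|E\|\big).
\end{gather*}

Let $\rho(x_i)\le R$ and $h\le\ell\le R$. Let $J$ be a union of $\lceil\ell/h\rceil$ consecutive cells that includes $I_i$. By Lemma \ref{lem:m}(i)--(ii),
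\[
\sum_{I_j\subset J}\frac h{m_j}\le\int_J\frac{dx}m\le\frac{C\ell^2}{m(J)}\le\frac{C(\ell/R)^{\alpha-1}}{\omega(R)^2}.
\]
Comparing any grid function $\phi$ with its mean over $J$, and using the Cauchy--Schwarz inequality, we obtain
\[
|\phi_i|\le\frac{C(\ell/R)^{(\alpha-1)/2}}{\omega(R)}\big(\|\delta_x\phi\|+\ell^{-1}\|\phi\|\big).
\]
Apply this to $\psi^0$ with $\ell=R(h/R)^s$, for which $(hR)^{\alpha/2}/\ell=h^{\alpha-1}$. Then apply it to $\psi^1$ with $\ell=R$. \hfill$\Box$

\medskip
The time-dependent problem also needs a resolvent bound in the maximum norm.

\begin{theorem}
\label{th:sector}
There is $\phi_0>\pi/2$, independent of $h$ and of the pair in $\mathcal{C}$, such that
\[
\|(z+\Lambda_h)^{-1}\|_\infty\le\frac{C}{1+|z|}\qquad\text{for}\ |\arg z|\le\phi_0 .
\]
\end{theorem}
\textbf{Proof.}
Let $z=\sigma+i\nu$ with $\sigma>0$, and let $(z-L_h)e=y$. The maximum principle gives $\|e\|_\infty\le\|y\|_\infty/\sigma$. We show that $\|e\|_\infty\le C\|y\|_\infty/|\nu|$ for $|\nu|\ge1$. These two bounds give the assertion in the right half-plane, and a Neumann series extends it to a larger sector.

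Choose $i$ with $|e_i|=\|e\|_\infty$, and put $R=|\nu|^{-1/\alpha}$. If $R\le h$, then $q=\sum_jq_{i,j}\le C|\nu|$. Row $i$ of the equation gives
\[
\|y\|_\infty\ge(|z+q|-q)\|e\|_\infty\ge c|\nu|\|e\|_\infty .
\]

Let $R>h$ and $X_0=x_i$. Let $\zeta$ be the exit time from $(x_i-R,x_i+R)\cap(0,1)$. Lemma \ref{lem: exit} and the Markov property give $\mathbb{E}\zeta\le CR^\alpha$. Extending $e$ by zero, we have
\[
e_i=\mathbb{E}\big[\exp(-z\zeta)e(X_\zeta)\big]+\mathbb{E}\int_0^\zeta\exp(-zt)y(X_t)\,dt .
\]
It suffices to bound the first term by $(1-c)\|e\|_\infty$.

By Lemma \ref{lem:exit}, choose $t_*=c_*R^\alpha$ with $c_*\le1$ and $\mathbb{P}(\zeta^+\wedge\zeta^-\le t_*)\le1/4$. If $\mathbb{P}(\zeta\le t_*)\ge1/2$, then $X_\zeta\notin(0,1)$ with probability at least $1/4$, and the bound follows.

Otherwise $\mathbb{P}(\zeta>t)\ge1/2$ on $[0,t_*]$. Let $U_\pm$ be the uniform distribution on the nodes $x$ with $2R\le\mp(x-x_i)\le4R$. By \eqref{eq:rates}, for either sign the law of $(\zeta,X_\zeta)$ dominates $a_\pm(t)\,dt\otimes U_\pm$, where
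\[
a_\pm(t)=cR^{-\alpha}\sum_jd_{\pm,j}\,\mathbb{P}(X_t=x_j,\ t<\zeta),\qquad0\le t\le t_* .
\]
For one of the signs, $a=a_\pm$ satisfies $\int a\ge c$ and $0\le a\le C|\nu|$. For any phase $\phi$, the set of $t\in[0,t_*]$ with $\cos(\nu t-\phi)>1-\epsilon^2$ has length at most $C\epsilon/|\nu|$. For a small fixed $\epsilon$, this set carries at most half of $\int a$. Therefore
\[
\Big|\int a(t)\exp(-zt)\,dt\Big|\le\Big(1-\frac{\epsilon^2}{2}\Big)\int a\le\int a-c' .
\]
The rest of the law has mass $1-\int a$. So the first term is at most $(1-c')\|e\|_\infty$. \hfill$\Box$

\section{Convergences of the two schemes}
\label{sec4}

\subsection{The stationary problem}

For $g\in C^\infty[0,1]$, consider $(\sigma_0-\cL)u=g$ in $(0,1)$, with $u=0$ outside. Up to a smoothing operator, $\cL$ is a strongly elliptic pseudodifferential operator with smooth coefficients. G{\aa}rding's inequality gives the Fredholm alternative among the functions in $H^{\alpha/2}(\mathbb{R})$ supported in $[0,1]$; compare \cite{ER}. Weak solutions are continuous because $\alpha>1$, and smooth in $(0,1)$ by ellipticity.

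The maximum principle therefore gives uniqueness, hence existence, and $\|u\|_\infty\le\|g\|_\infty/\sigma_0$. The solution operator $S$ extends to $C[0,1]$. It is injective, since $Sg$ still solves the equation in the sense of distributions. Put $\Lambda=S^{-1}$.

Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Fix an integer $n\ge\max\{2,1/(2-\alpha)\}$. For $0<R\le1/4$ put $\chi_R=\eta(\rho/R)^n$.

\begin{lemma}
\label{lem:reg}
Let $\|g\|_\infty\le1$ and $u=Sg$. Then
\[
\text{(i)}\ |u|\le C\rho^{\alpha-1},\qquad\text{(ii)}\ \||D|^\alpha(\chi_Ru)\|\le C\omega(R),\qquad\text{(iii)}\ \|u\|_{C^{\alpha-1}(\mathbb{R})}\le C .
\]
\end{lemma}
\textbf{Proof.}
By density and linearity we may take $g$ smooth and real.

(i) For $0<\nu<1$ and $x>0$,
\[
\bD_+^0x_+^\nu=\frac{\Gamma(\nu+1)}{\Gamma(\nu+1-\alpha)}x^{\nu-\alpha},\qquad\bD_-^0x_+^\nu=\frac{\Gamma(\alpha-\nu)}{\Gamma(-\nu)}x^{\nu-\alpha}.
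\]
The first factor is zero for $\nu=\alpha-1$ and positive for $\nu>\alpha-1$. The second is negative.

Fix $\nu$ with $\alpha-1<\nu<\min(1,2\alpha-2)$. Let $\phi$ be bounded and nondecreasing, smooth on $(0,\infty)$, and equal to $x_+^{\alpha-1}-x_+^\nu$ for all $x$ below a small positive number. As $x\downarrow0$, we have $|B_\pm\phi|\le Cx^{\alpha-2}=o(x^{\nu-\alpha})$ and $x^{\nu-\alpha}=o(x^{-1})$. Hence $\bD_\pm\phi\le-1$ on a fixed interval $(0,x_*)$. Comparison on this interval gives $|u|\le C\phi$. The endpoint $1$ is symmetric.

(ii) Write $\chi=\chi_R$ and $\varphi=\chi u\in C_c^\infty(0,1)$. Then $\cL\varphi=\chi\cL u+u\cL\chi+W$, where
\[
|W(x)|\le C\int\frac{|\chi(y)-\chi(x)||u(y)-u(x)|}{|x-y|^{1+\alpha}}\,dy .
\]
We have $|\cL u|\le2$ in $(0,1)$, and $|\cL u|\le C/\rho$ outside by (i). Also $|\cL\chi|\le CR(R+\rho)^{-1-\alpha}$. So the first two terms are at most $C/(R+\rho)$. If $\rho(x)\ge2R$, then (i) gives $|W(x)|\le CR/\rho(x)^2$.

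Let $\rho(x)<2R$ and $0<\epsilon<1$. Put $\eta_x=\eta(\rho(x)/R)$, $t_*=(\epsilon\eta_x)^{1/(2-\alpha)}\le\eta_x$ and $y=x+Rt$. Then
\[
|u(y)|\le CR^{\alpha-1}(1+|t|)^{\alpha-1},\qquad|\chi(y)-\chi(x)|\le C\min\{1,\eta_x^{n-1}|t|+t^2\}.
\]
The range $|t|>t_*$ contributes at most $CR^{-1}(1+\eta_x^{n-1}t_*^{1-\alpha})$, where the second term is absent if $\eta_x=0$. By the choice of $n$, this is at most $C_\epsilon/R$. For $|t|<t_*$ we use
\begin{gather*}
|\chi(y)-\chi(x)|\le C\eta_x^{n-1}|t|,\\
\eta_x^n|u(y)-u(x)|\le|\varphi(y)-\varphi(x)|+|\chi(y)-\chi(x)||u(y)| .
\end{gather*}
Since $\eta_x^{-1}t_*^{2-\alpha}=\epsilon$, the result is
\[
|W(x)|\le C\epsilon R^{1-\alpha}\mathcal{M}(\varphi'1_{\rho<3R})(x)+C_\epsilon/R .
\]

Let $k$ be a compactly supported mollifier. Lemma \ref{lem:A2} gives $\|\varphi'-k_R*\varphi'\|\le CR^{\alpha-1}\||D|^\alpha\varphi\|$, and (i) gives $|k_R*\varphi'|\le CR^{\alpha-2}$ where $\rho<3R$. With \eqref{eq:omega} we obtain
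\[
\|\cL\varphi\|\le C\epsilon\||D|^\alpha\varphi\|+C_\epsilon\omega(R).
\]
On the other hand, \eqref{eq:apriori} and \eqref{eq:B} give $\||D|^\alpha\varphi\|\le C(\|\cL\varphi\|+\|\varphi\|)$, and $\|\varphi\|\le C\le C\omega(R)$. A small fixed $\epsilon$ proves (ii).

(iii) We claim that $|P_t*|D|^\alpha u|(x)\le C/t$. The kernel of $P_t*|D|^\alpha$ is $\mathcal{O}((t+|x|)^{-1-\alpha})$, which settles the case $t>1/4$.

For $t\le1/4$, put $R=\max\{t,\min(\rho(x)/2,1/4)\}$ and $I=(x-t,x+t)$. Lemma \ref{lem:m}(ii) gives $m(I)\ge ct^2\omega(R)^2$. For $Q=|D|^\alpha(\chi_Ru)$ we therefore have
\[
|P_t*Q(x)|^2\le(P_t*m^{-1})(x)\,P_t*(mQ^2)(x)\le\frac{C\|Q\|^2}{m(I)}\le\frac C{t^2}.
\]
The function $(1-\chi_R)u$ has $L^1$ norm at most $CR^\alpha$, and $t+|x-y|\ge R$ on its support. It contributes at most $C/R\le C/t$. This proves the claim. Consequently
\[
|\partial_tP_t*u|=\frac1{\Gamma(\alpha-1)}\Big|\int_0^\infty r^{\alpha-2}P_{t+r}*|D|^\alpha u\,dr\Big|\le Ct^{\alpha-2}.
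\]
For bounded functions, this bound characterizes $C^{\alpha-1}$ \cite[Chapter V, \S4]{St}. \hfill$\Box$

\begin{theorem}
\label{th:ell}
For every $g\in C[0,1]$, we have $\|\Pi_hSg-S_h\Pi_hg\|_\infty\le Ch^{\alpha-1}\|g\|_\infty$.
\end{theorem}
\textbf{Proof.}
Let $g$ be smooth and real with $\|g\|_\infty\le1$. Put $u=Sg$ and $\varphi=\chi_hu$, and take $v,E,r$ from Lemma \ref{lem:cons}. The kernel of $V(D)$ has integral $1$ and is $\mathcal{O}((1+x^2)^{-1})$. So Lemma \ref{lem:reg}(i) and (iii) give
\begin{equation}
\|v-u\|_{L^\infty(\mathbb{R})}\le Ch^{\alpha-1}.
\label{eq:vu}
\end{equation}

We first show that
\begin{equation}
\|1_{\rho+h\ge R}\,a(D)\varphi\|\le C\omega(R)\qquad(a\in\mathcal{S},\ 0<R\le1).
\label{eq:zone}
\end{equation}
For $R\le8h$ this follows from Lemmas \ref{lem:A2} and \ref{lem:reg}(ii) and from \eqref{eq:omega}. For $R>8h$, the same lemmas bound $\|a(D)(\chi_{R/4}u)\|$. The remainder $\varphi-\chi_{R/4}u$ is supported in $\{\rho\le R/4\}$ and has $L^1$ norm at most $CR^\alpha$. A dyadic decomposition of $a$ bounds its kernel, for $x\ne0$, by
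\[
C\sum_{k\in\mathbb{Z}}2^k(1+2^{k\alpha})\min\{1,|2^kx|^{-3}\}\le C\big(|x|^{-1}+|x|^{-1-\alpha}\big).
\]
So the remainder contributes at most $C/(R+\rho)$ where $\rho+h\ge R$. By \eqref{eq:omega}, this proves \eqref{eq:zone}.

If $\rho(x_i)+h\ge R$, then $\rho+h\ge R/(2+|l|)$ on $I_{i+l}$. Hence \eqref{eq:control}, \eqref{eq:mi}, \eqref{eq:zone} and \eqref{eq:omega} give
\begin{equation}
\|1_{\rho+h\ge R}E\|+\|1_{\rho+h\ge R}\,r\|\le C\sum_{l\in\mathbb{Z}}(1+|l|)^{-3}\,\omega\Big(\frac R{2+|l|}\Big)\le C\omega(R).
\label{eq:zoneE}
\end{equation}

At the nodes $1\le i\le N-1$, put $y=\Pi_h\cL(u-\varphi)$. Then
\begin{equation}
(\sigma_0-\cL_h)v=\Pi_hg+\sigma_0(v-\Pi_hu)+y-\dv E-h^{\alpha-1}r .
\label{eq:resid}
\end{equation}
The function $u-\varphi$ is supported in $\{\rho\le h\}$ and has $L^1$ norm at most $Ch^\alpha$. So $|y_i|\le Ch^\alpha\rho(x_i)^{-1-\alpha}$ for $2\le i\le N-2$. This bound also holds for $i=1$ and $i=N-1$, because there
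\[
|y_i|\le2+(hm_i)^{-1/2}\|\cL\varphi\|\le2+C(hm_i)^{-1/2}\omega(h)\le C/h .
\]

Only $E_1,\dots,E_N$ enter \eqref{eq:resid}. Split $E$, $r$ and $y$ over the zones $R/2<\rho+h\le R$, where $R\in[h,1]$ is dyadic. The pieces of $E$ and $r$ have norms at most $C\omega(R)$ by \eqref{eq:zoneE}. The piece of $y$ has norm at most $C(h/R)^\alpha\omega(R)$. Theorem \ref{th:local} gives
\[
\|S_h(y-\dv E-h^{\alpha-1}r)\|_\infty\le Ch^{\alpha-1}\sum_R\big[(h/R)^{\epsilon_0}+R^{\alpha-1}+h/R\big]\le Ch^{\alpha-1}.
\]
By \eqref{eq:vu} and Lemma \ref{lem:reg}(iii), $v-\Pi_hu=\mathcal{O}(h^{\alpha-1})$ inside $(0,1)$, and $v=\mathcal{O}(h^{\alpha-1})$ outside. The maximum principle applied to \eqref{eq:resid} completes the proof. \hfill$\Box$

\subsection{The time-dependent problem}
\label{sec4.2}

\noindent\textbf{Proof of Theorem \ref{th:main}.}
\emph{Step 1: the solution for smooth coefficients.} Let $u=Sg$ and $|\arg z|\le\phi_0$. By Theorem \ref{th:ell},
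\[
(z+\Lambda_h)S_h\Pi_hg=\Pi_h(z+\Lambda)u+o(1)\qquad(h\to0).
\]
Theorem \ref{th:sector} gives $(1+|z|)\|u\|_\infty\le C\|(z+\Lambda)u\|_\infty$ in the limit. Since $\Lambda$ is invertible and the sector is connected, $\Lambda$ obeys the resolvent bound of Theorem \ref{th:sector} on $C[0,1]$. Thus $-\Lambda$ generates a bounded analytic semigroup, in the sense of \cite{Lu} for operators whose domain need not be dense.

By \eqref{eq:data}, $u_0$ lies in the domain of $\Lambda$, and $\|\Lambda u_0\|_\infty\le C$. Picard iteration gives the unique mild solution
\[
u(t)=e^{-t\Lambda}u_0+\int_0^te^{-(t-r)\Lambda}H(r)\,dr,\qquad H(t)=f(u(t),\cdot,t)+\sigma_0u(t).
\]
We have $\|u(t)-u_0\|_\infty\le Ct$. Gronwall's inequality for time translates then shows that $u$ and $H$ are Lipschitz in $t$ with constant $C$. Integration by parts gives
\begin{equation}
u(t)=SH(t)+e^{-t\Lambda}S\big(\Lambda u_0-H(0)\big)-\int_0^te^{-(t-r)\Lambda}S\,dH(r).
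\label{eq:parts}
\end{equation}
Hence $\|\Lambda u(t)\|_\infty\le C$, and Lemma \ref{lem:reg}(iii) yields
\begin{equation}
|u(x,t)-u(x',t')|\le C\big(|x-x'|^{\alpha-1}+|t-t'|\big).
\label{eq:holder}
\end{equation}

\emph{Step 2: the linear error.} Put $\mathcal{R}=(I+\tau\Lambda_h)^{-1}$. We claim that, for $j\ge1$ and $t_{j-1}\le t\le t_j$,
\begin{equation}
\|\Pi_he^{-t\Lambda}Sg-\mathcal{R}^jS_h\Pi_hg\|_\infty\le C(\tau+h^{\alpha-1})\|g\|_\infty .
\label{eq:lin}
\end{equation}
We use the identity
\[
\big[\Pi_h(z+\Lambda)^{-1}-(z+\Lambda_h)^{-1}\Pi_h\big]S=\Lambda_h(z+\Lambda_h)^{-1}\,(\Pi_hS-S_h\Pi_h)\,(z+\Lambda)^{-1}.
\]
The right side has norm at most $Ch^{\alpha-1}/|z|$. Integrate it against $e^{zt}$ along the rays $\arg z=\pm\phi_0$, joined by an arc of radius $1/t$. Together with Theorem \ref{th:ell}, this gives
\[
\|\Pi_he^{-t\Lambda}Sg-Y(t)\Pi_hg\|_\infty\le Ch^{\alpha-1}\|g\|_\infty,\qquad Y(t)=e^{-t\Lambda_h}S_h .
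\]
We have $\|Y'\|_\infty\le1$, and $\|Y''(t)\|_\infty\le C/t$ by Theorem \ref{th:sector}. So for all $r>0$,
\[
\|Y(r)-Y(t_j)-(r-t_j)Y'(t_j)\|_\infty\le C\big(r\log(r/t_j)-r+t_j\big)\le C(r-t_j)^2/t_j .
\]
The matrix $\mathcal{R}^jS_h$ is the mean of $Y(r)$ under the gamma distribution with mean $t_j$ and variance $\tau t_j$. Therefore $\|\mathcal{R}^jS_h-Y(t_j)\|_\infty\le C\tau$, and \eqref{eq:lin} follows.

\emph{Step 3: the nonlinear error.} Define
\[
\bm{w}^0=S_h\Pi_h\Lambda u_0,\qquad\bm{w}^j=\mathcal{R}\big(\bm{w}^{j-1}+\tau\Pi_hH(t_j)\big).
\]
Summation by parts gives
\[
\bm{w}^j=S_h\Pi_hH(t_j)+\mathcal{R}^jS_h\Pi_h\big(\Lambda u_0-H(0)\big)-\sum_{l=1}^j\mathcal{R}^{j-l+1}S_h\Pi_h\big(H(t_l)-H(t_{l-1})\big).
\]
Compare this with \eqref{eq:parts}, using Theorem \ref{th:ell}, \eqref{eq:lin} and \eqref{eq:holder}. We obtain $|w_i^j-u(x_i,t_j)|\le C(\tau+h^{\alpha-1})$.

Let $\bm{e}^j=\bm{u}^j-\bm{w}^j$. Put $j'=j$ for \eqref{eq:NL} and $j'=j-1$ for \eqref{eq:LI}. Since $\|\mathcal{R}\|_\infty\le1$, \eqref{eq:data} and \eqref{eq:holder} give $\|\bm{e}^0\|_\infty\le Ch^{\alpha-1}$ and
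\[
\|\bm{e}^j\|_\infty\le\|\bm{e}^{j-1}\|_\infty+\tau\big(\sigma_0\|\bm{e}^j\|_\infty+L\|\bm{e}^{j'}\|_\infty\big)+C\tau(\tau+h^{\alpha-1}).
\]
If $\tau(\sigma_0+L)\le1/2$, the discrete Gronwall inequality proves the error bound. Otherwise $\tau\ge c$, and the bound holds because both solutions are bounded. Indeed, for $\tau L\le1/2$ the bound $\|(I-\tau L_h)^{-1}\|_\infty\le1$ shows that the schemes have unique, uniformly bounded solutions. These depend continuously on the numbers $d_{\pm,i}$.

\emph{Step 4: measurable coefficients.} Let smooth periodic pairs $d^k\in\mathcal{C}$ converge to $d$ in measure. Mollification provides such a sequence. Then $\tilde\theta^k\to\tilde\theta$ in $L^2(0,1)$, so $m^k\to m$ in measure. By Lemma \ref{lem:m}(iii), the convergence also holds in $L^1(0,1)$. On a fixed mesh, the averages \eqref{eq:avg} and the numerical solutions therefore converge to those for $d$.

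By Step 3 and \eqref{eq:holder}, the exact solutions $u^{(k)}$ satisfy
\[
\limsup_{k,l\to\infty}\|u^{(k)}-u^{(l)}\|_\infty\le C(\tau+h^{\alpha-1})
\]
for every admissible mesh. Hence they converge uniformly. Interlacing two sequences shows that the limit $u$ is independent of the sequence. The error bound and \eqref{eq:holder} pass to the limit.

Finally, $\partial_tu^{(k)}$ is bounded. By Lemmas \ref{lem:reg}(ii) and \ref{lem:m}(iii) and H\"older's inequality, $\bD_\pm u^{(k)}(t)$ is bounded in $L^q_{\mathrm{loc}}(0,1)$, uniformly in $t$, where $q=2p_0/(p_0+1)>1$. Since $d^k\to d$ in every $L^p$ with $p<\infty$, we can pass to weak limits in \eqref{eq:pde}. So $u$ satisfies the equation almost everywhere. \hfill$\Box$

\medskip
If $d$ is smooth on $[0,1]$ but not periodic, then $u$ is still the usual mild solution. Indeed, choose $d^k=d$ on $[1/k,1-1/k]$. The barrier of Lemma \ref{lem:reg}(i) and the maximum principle show that the stationary solution operators differ by $\mathcal{O}(k^{1-\alpha})$. Hence the resolvents and the semigroups converge.

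The uniformity of Theorem \ref{th:main} also determines the limits of oscillating coefficients.

\begin{corollary}
\label{cor:G}
Assume \eqref{eq:data}. Every sequence in $\mathcal{C}$ has a subsequence along which $\theta^k\rightharpoonup\theta$ weakly-$*$ in $L^\infty(0,1)$ and $m^k\rightharpoonup m$ weakly in $L^{p_0}(0,1)$. Along any such sequence, the solutions of \eqref{eq:pde} converge uniformly to the solution for the pair
\[
d_\pm=\frac{e^{-\tilde\theta}\sin(\gamma\mp\theta)}{m\sin2\gamma},
\]
which belongs to $\mathcal{C}$.
\end{corollary}
\textbf{Proof.}
Lemma \ref{lem:m}(iii) extends to measurable pairs by Fatou's lemma, and it gives the subsequence. The analytic extensions of $\Phi^k$ converge locally uniformly to that of $\Phi=e^{i\theta-\tilde\theta}$. So $\Phi^k\rightharpoonup\Phi$ in $L^{p_0}$.

Solving $\Phi^k=m^kd_+^ke^{-i\gamma}+m^kd_-^ke^{i\gamma}$ for $m^kd^k_\pm$ shows that $m^kd_\pm^k\rightharpoonup md_\pm$. Here $m\ge c\re\Phi>0$. The inequalities \eqref{eq:class}, multiplied by $m^k$, pass to the limit. The angle and the weight of the limiting pair are $\theta$ and $m$. Hence the averages \eqref{eq:avg} converge on each fixed mesh, and Theorem \ref{th:main} and \eqref{eq:holder} give the assertion. \hfill$\Box$

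\begin{corollary}
\label{cor:hom}
Assume \eqref{eq:data}. Let $(d_+,d_-)\in\mathcal{C}$, $\bar\theta=\int_0^1\theta$, $\bar m=\int_0^1m$ and $1/\varepsilon\in\mathbb{N}$. Let $u^\varepsilon$ solve \eqref{eq:pde} with the coefficients $d_\pm(x/\varepsilon)$, and let $u^*$ solve it with the constants
\[
d_\pm^*=\frac1{\bar m}\int_0^1md_\pm\,dx=\frac{\sin(\gamma\mp\bar\theta)}{\bar m\sin2\gamma}.
\]
Then $\|u^\varepsilon-u^*\|_\infty\le C\varepsilon^{\alpha-1}$, uniformly over $\mathcal{C}$.
\end{corollary}
\textbf{Proof.}
The two formulas agree because $\int_0^1\Phi=e^{i\bar\theta}$. We may assume $\varepsilon\le h_0$, and we take $h=\varepsilon$. The weight of the oscillating pair is $m(x/h)$. Its cell means equal $\bar m$, and convolution with $K_h$ maps every $h$-periodic function to its mean. So \eqref{eq:avg} gives $d_{\pm,i}=d_\pm^*$, and the two problems have the same scheme. Apply Theorem \ref{th:main} and \eqref{eq:holder} to both, and let $\tau\to0$. \hfill$\Box$

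\medskip
Thus the effective ratio $d_+^*/d_-^*$ is found by averaging the angle $\theta$. It does not depend on how the phases are arranged. The last corollary justifies the coarse-mesh initial value of \cite{Z} for the averaged schemes.

\begin{corollary}
Assume \eqref{eq:data}, and let $\partial_uf$ be Lipschitz in $u$, uniformly in $(x,t)$. There is a coarse mesh $(h_c,\tau_c)$ with the following property for all pairs in $\mathcal{C}$ and all finer meshes. If \eqref{eq:avg} is used on both meshes, then Newton's method for the all-at-once form of \eqref{eq:NL} converges quadratically from the bilinear interpolant of the coarse solution of \eqref{eq:LI}.
\end{corollary}
\textbf{Proof.}
For $\tau L\le1/2$, forward substitution bounds the maximum norm of every inverse Jacobian by $C/\tau$. The nonlinear term carries a factor $\tau$. So successive Newton errors satisfy $\|\bm{e}_{k+1}\|_\infty\le C_*\|\bm{e}_k\|_\infty^2$, with $C_*$ independent of the pair and the mesh. By Theorem \ref{th:main} and \eqref{eq:holder}, $\|\bm{e}_0\|_\infty\le C(\tau_c+h_c^{\alpha-1})$. Choose the coarse mesh so that this is at most $1/(2C_*)$. \hfill$\Box$

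\section{Examples}
\label{sec5}

Both examples are evaluated exactly, and no numerical experiments are reported. The first shows that the order in $h$ is sharp. The second shows that the usual choices of $d_{\pm,i}$ are not uniformly convergent.

\medskip
\noindent\textbf{Example 1.} Let $\lambda=0$ and $(d_+,d_-)=(1,0)$, so that \eqref{eq:avg} gives the usual scheme. Put
\[
z(x)=\frac{x^{\alpha-1}(1-x)}{\Gamma(\alpha+1)},\qquad Z_i=h^\alpha(N-i)\frac{\Gamma(i+\alpha-1)}{\Gamma(\alpha+1)\Gamma(i)}.
\]
Then $-\cL z=1$. Also $-L_hZ=1$, because $Z_N=0$ and
\[
(1-t)^\alpha\sum_{i\ge1}Z_it^{i-1}=h^\alpha\Big(\frac{N-1}{\alpha}-\frac t{1-t}\Big).
\]
Moreover $Z_1=\Gamma(\alpha)z(h)$, and $|Z_i-z(x_i)|\le Ch^{\alpha-1}$ by Stirling's formula.

The data $u_0=0$ and $f=z(x)+t$ satisfy \eqref{eq:data}, and the solution is $u=tz(x)$. For either scheme, the discrete maximum principle gives $|u_i^j-t_jZ_i|\le C(\tau+h^{\alpha-1})Z_i$. Hence, as $h,\tau\to0$,
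\[
u(h,T)-u_1^M=\Big(T\,\frac{1-\Gamma(\alpha)}{\Gamma(\alpha+1)}+o(1)\Big)h^{\alpha-1}.
\]
Since $\Gamma(\alpha)<1$, the exponent in Theorem \ref{th:main} cannot be increased for any $\alpha\in(1,2)$.

\medskip
\noindent\textbf{Example 2.} Let $f=0$, and let $u_0\in C_c^\infty(0,1)$ be nonnegative and nonzero. Take coefficients of period $h$ which equal $(1,0)$ on one half of each period and $(1/2,1/2)$ on the other half. Then $\bar\theta=-\gamma/2$ and $d_+^*+d_-^*=1$. Corollary \ref{cor:hom} gives $d_+^*/d_-^*=1+2\cos\gamma$. Each rule in Table \ref{tab1} produces constant coefficients.

\begin{table}[ht]
\centering
\caption{The coefficient $d_{-,i}$ in Example 2.}
\label{tab1}
\begin{tabular}{cccc}
\hline
Point value & Arithmetic mean & Harmonic mean & Rule \eqref{eq:avg}\\
\hline
$0$ or $1/2$ & $1/4$ & $0$ & $d_-^*=1/(2+2\cos\gamma)$\\
\hline
\end{tabular}
\end{table}

As $h\to0$, the exact solutions converge to $u^*$. As $h,\tau\to0$, each numerical solution converges to the solution for its own constant pair. Since $1/4<d_-^*<1/2$, the first three rules give the wrong value of $d_-$. The limits then differ from $u^*$, because to the left of the support of $u_0$ we have $\partial_tu|_{t=0}=d_-\bD_-u_0$ with $\bD_-u_0>0$. For these three rules, the worst error over any class $\mathcal{C}$ with $d_0\le1\le d_1$ does not tend to zero.

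\section{Concluding remarks}
\label{sec6}

The rule \eqref{eq:avg} extends harmonic averaging to two-sided tempered fractional diffusion. Under \eqref{eq:class}--\eqref{eq:data}, it makes both implicit schemes converge with error $\mathcal{O}(\tau+h^{\alpha-1})$, uniformly over measurable coefficients. The staggered points make $(m_i)$ exactly invariant for the untempered scheme. The exponential part of $\kappa$ makes the principal truncation error an exact difference. The same estimate gives the homogenized coefficients with a rate and, for smoother $f$, a reliable initial value for Newton's method.

The results are restricted to one space dimension and to time-independent coefficients. The integrals in \eqref{eq:avg} are assumed to be exact. As with the harmonic mean, evaluating them requires the fine structure of the coefficients once, before time stepping. Sharpness is proved for the present schemes, and not for every possible discretization. It remains open whether boundary corrections or graded meshes can give a higher order that is still uniform over $\mathcal{C}$.

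\end{document}
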